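# Shortest lists of candidates for the Tikhonov parameter under Gaussian noise of unknown levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the choice of the Tikhonov parameter when the noise is Gaussian and its covariance is, up to a known factor, a combination of $d$ known operators with unknown coefficients. Apart from finite variance of the approximations, nothing is assumed about the operator or the solution. We construct from the data $2^d$ parameters such that, with prescribed probability, one of them is pseudooptimal up to a factor of order $\sqrt{1+\ln N}$, where $N$ is the number of dyadic scales in the spectrum. In general no shorter list has this property for every prescribed probability. For white noise two candidates suffice, and one of them is the smallest admissible parameter. For every matrix $A$, if the $d$ known operators commute with $AA^*$, we determine the order of the best possible factor for each list length $K\ge 2^d$. Exact knowledge of the covariance would not improve this order.

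## 1 Introduction

Let $H,F$ be real separable Hilbert spaces, $A\in\mathcal L(H,F)$, and let $u_*\in\mathcal N(A)^\perp$ solve $Au=f_*$. Only $f=f_*+\xi$ is observed. The Tikhonov approximations for exact and noisy data are

$$u^+_\alpha=R_\alpha f_*,\qquad u_\alpha=R_\alpha f,\qquad R_\alpha=(\alpha I+A^*A)^{-1}A^* .$$

The parameter is taken from $[\alpha_M,\infty]$, where $\alpha_M>0$ is given and $u_\infty=0$. For a matrix we also allow $\alpha_M=0$, with $R_0=A^\dagger$. Put

$$e_1(\alpha)=\|u_\alpha^+-u_*\|+\|u_\alpha-u_\alpha^+\|,\qquad e_*=\inf_{\alpha\ge\alpha_M}e_1(\alpha).$$

Following Raus and Hämarik [18], we call a parameter *pseudooptimal* if its error is at most a constant times $e_*$.

No rule that ignores the noise level converges in the worst case [1]. Raus and Hämarik therefore looked for a small *set* containing a good parameter. They proved that, for arbitrary noise, the local minimizers of $\psi_Q(\alpha)=\alpha\|du_\alpha/d\alpha\|$ on a grid in $[\alpha_M,\alpha_0]$ form such a set, up to a factor of order $\ln(\alpha_0/\alpha_M)$. In most of their experiments the set could be reduced to one parameter, or to one parameter and $\alpha_M$. In the latter case they discard $\alpha_M$, presuming that the problem needs regularization. They prove no bound for the size of the reduced set.

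This raises two questions. How long must a list of candidates be? How accurate can the best element of a short list be?

We answer them for centered Gaussian noise whose covariance $\Sigma$ satisfies

$$\sum_{k=1}^d\sigma_k^2C_k\ \le\ \Sigma\ \le\ \kappa^2\sum_{k=1}^d\sigma_k^2C_k. \tag{1}$$

The *levels* $\sigma_k\ge0$ of the $d$ noise sources are unknown. The number $\kappa\ge1$ and the bounded self-adjoint operators $C_k\ge0$ are known, and $0<\operatorname{tr}(A^*C_kA)<\infty$. If $\operatorname{tr}\Sigma=\infty$, the noise is understood in the weak sense; our rule uses only $A^*f\in H$. White noise is the case $d=\kappa=1$, $C_1=I$. Larger $d$ covers, for instance, data from $d$ instruments of different unknown accuracies.

Let $N$ be the number of intervals $[2^l,2^{l+1})$, $l\in\mathbb Z$, which meet the spectrum of $\alpha_MI+A^*A$ on $\mathcal N(A)^\perp$. Then

$$N\le\min\{\operatorname{rank}A,\ 2+\log_2(1+\|A\|^2/\alpha_M)\}.$$

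Fix a failure probability $\eta\in(0,1)$. The constant $c_*$ below depends only on $d,\kappa,\eta$. We prove the following.

1. For every $A$ we construct a list $\mathcal L$ of at most $2^d$ parameters such that, for every $u_*$ and all levels, with probability at least $1-\eta$,
$$\min_{\alpha\in\mathcal L}\|u_\alpha-u_*\|\le c_*\sqrt{1+\ln N}\;e_* .$$
2. If $\eta$ is small enough in terms of $d$, no rule with $2^d-1$ candidates has this property, even if its candidates are arbitrary vectors.
3. Let $A$ be a matrix, $\alpha_M=0$, $\eta<1/2$, and let all $C_k$ commute with $AA^*$. For every $K\ge2^d$, the best factor attainable with $K$ candidates lies between $\Gamma_K/8$ and $c_*\Gamma_K$, where $\Gamma_K$ is the explicit spectral quantity (7). The lower bound holds also for rules that know $\Sigma$.

In this sense each unknown level costs exactly one bit. For white noise and any matrix, either the unregularized solution is pseudooptimal, or one explicit heuristic rule attains, up to a constant, the best factor that any rule can guarantee with the exact noise level.

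The estimates hold in probability for each fixed $u_*$, not in mean square. The constants are not optimized. Our candidates are found from a discrete form of $\psi_Q$, but they need not be its local minimizers.

Section 2 reviews earlier rules, and Section 3 collects auxiliary estimates. In Section 4 we reduce the unknown levels to a short list. In Section 5 we turn this list into regularization parameters. Section 6 contains the lower bounds and examples.

## 2 Earlier results on the choice of the parameter

### 2.1 Rules which use the noise level

For random noise a standard rule is the balancing principle [14, 16]. Spokoiny and Willrich [20] and Li and Werner [15] proved mean square oracle inequalities for refined versions on grids with geometrically changing variance. We use such grids too. As in [2], we compare only neighbouring approximations. As in Raus's rule R1 (see [18]), we proceed from small to large $\alpha$.

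Jahn [9] proved oracle inequalities in probability for spectral cut-off. For severely ill-posed problems a logarithmic price of adaptation can be unavoidable [21]. The quantity $\Gamma_K$ measures a price of this kind for an individual matrix and a given list length.

### 2.2 Rules which do not use the noise level

The deterministic analysis of the quasi-optimality criterion [11, 12] assumes a Muckenhoupt-type condition on the noise. Optimal order in general requires a regularity condition on $u_*$ as well. For severely ill-posed problems random noise typically violates the noise condition [13].

Bauer and Reiß [3] proved an oracle inequality for spectral cut-off on average over Gaussian solutions. Under white noise, Jahn [10] proved convergence for all compact operators of infinite rank, and an oracle inequality when the singular values and the solution coefficients have prescribed polynomial decay. Golubev [8] treated white noise of unknown level uniformly in $u_*$. His mean square estimate compares with a penalized risk. It needs spectral conditions and a lower bound on $\alpha$ that leaves many degrees of freedom in the residual.

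All these rules return one parameter. Theorem 3 shows that some restriction is then unavoidable.

Lists of candidates were studied in [18, 19], which are the closest earlier works. Merhav [17] gives lower bounds for the mean square error of general list estimators. His subject is the quantization gain from a list, rather than adaptation to unknown noise levels.

## 3 Auxiliary estimates for the Tikhonov approximations

Denote

$$b(\alpha)=\|u_\alpha^+-u_*\|,\qquad v_k(\alpha)=\|R_\alpha C_k^{1/2}\|_{HS},$$

where $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm. The functions $v_k$ are known.

**Lemma 1.** *The function $b$ is continuous and nondecreasing, and $b(\rho\alpha)\le\rho b(\alpha)$ for $\rho\ge1$. Each $v_k$ is continuous, positive and strictly decreases to zero. The function $\|R_\alpha\xi\|$ is nonincreasing, while $\alpha\|R_\alpha\xi\|$ and $\alpha v_k(\alpha)$ are nondecreasing. For $\alpha\le\beta$,*

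$$\|u_\alpha-u_\beta\|\le b(\beta)+\|R_\alpha\xi\|. \tag{2}$$

*Proof.* In the spectral representation of $A^*A$, the elements $u_*-u_\alpha^+$ and $R_\alpha\xi$ arise from $u_*$ and $A^*\xi$ by multiplication with $\alpha/(\alpha+\lambda)$ and $1/(\alpha+\lambda)$, respectively. Also $v_k(\alpha)^2$ is the integral of $(\alpha+\lambda)^{-2}$ with respect to a finite nonzero measure. The monotonicity statements follow from those of the multipliers. For (2) use

$$0\le\frac\beta{\beta+\lambda}-\frac\alpha{\alpha+\lambda}\le\frac\beta{\beta+\lambda},\qquad 0\le\frac1{\alpha+\lambda}-\frac1{\beta+\lambda}\le\frac1{\alpha+\lambda}.\qquad\square$$

**Lemma 2.** *Let $Z$ be a centered Gaussian element of $H$, let $s^2=\mathsf E\|Z\|^2$, and let $\omega^2\le s^2$ be the norm of its covariance. For $t>0$:*

1. $\mathsf P(\|Z\|>ts)\le t^{-2}$;
2. $\mathsf P(\|Z\|>s+\omega\sqrt{2t})\le\exp(-t)$;
3. *if $s>0$, then $\mathsf P(\|z+Z\|\le ts)\le2t$ for every $z\in H$.*

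*Proof.* The first assertion is Markov's inequality. The second is the Gaussian concentration inequality [5, Theorem 5.6], applied to finite-dimensional projections of $Z$.

For the third, let $s_i^2$ be the eigenvalues of the covariance. Integration in its eigenbasis gives, for $x>0$,

$$\mathsf E\exp(-x\|z+Z\|^2)\le\prod_i(1+2xs_i^2)^{-1/2}\le(1+2xs^2)^{-1/2}.$$

With $x=1/(2t^2s^2)$, Markov's inequality bounds the probability by $\exp(1/2)(1+t^{-2})^{-1/2}\le2t$. $\square$

In the rest of Sections 3–5 we round every positive $\sigma_k$ down to an integer power of 2. Then (1) holds with $2\kappa$ in place of $\kappa$. Put $\nu=2\kappa\sqrt d$ and $V(\alpha)=\max_k\sigma_kv_k(\alpha)$. We have

$$V(\alpha)^2\le\mathsf E\|R_\alpha\xi\|^2\le\nu^2V(\alpha)^2. \tag{3}$$

Let $\alpha_*$ be the smallest $\alpha\in[\alpha_M,\infty)$ with $b(\alpha)\ge V(\alpha)$, and put $r=b(\alpha_*)$. If no such $\alpha$ exists, then $b\equiv0$ and $u_*=0$, and we put $r=0$. The number $r$ is not random.

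**Lemma 3.**

1. *We have $b(\alpha_M)\le r$. If $\sigma\ne0$, then $V(\alpha)\ge r$ implies $b(\alpha)\le r$, and $r=0$ implies $u_*=0$.*
2. *$\mathsf P(e_*<tr)\le2t$ for $0<t\le1$.*

*Proof.* Both assertions are trivial if $\alpha_*$ does not exist. Otherwise $b(\alpha_M)\le r$ by monotonicity. For $\sigma\neq0$ the function $V$ is strictly decreasing and $0<V(\alpha_*)\le r$. So $V(\alpha)\ge r$ forces $\alpha\le\alpha_*$, which proves assertion 1.

If $\alpha_*=\alpha_M$, then $e_*\ge r$. If $\alpha_*>\alpha_M$, then $V(\alpha_*)=r$ by continuity, and $e_*\ge\min\{r,\|R_{\alpha_*}\xi\|\}$ by Lemma 1. Now apply (3) and Lemma 2(3). $\square$

## 4 Short list of estimates for the noise levels

The levels cannot be estimated in general, because the solution can imitate noise. We only need the levels of those sources which dominate somewhere before the bias takes over. Their index set is

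$$T_*=\{k:\ \sigma_k>0\ \text{ and }\ \sigma_kv_k(\alpha)=V(\alpha)\ge2r\ \text{ for some }\alpha\in[\alpha_M,\infty)\}.$$

We show that these levels can be estimated once $T_*$ is given. The set $T_*$ consists of the $d$ bits which the list has to guess.

A source should be measured where it dominates, but this place depends on the unknown levels. We therefore test every trial vector at its own places and compare trial vectors in pairs, in the manner of Le Cam and Birgé [4].

Put $\mu=1+\nu\sqrt{8d/\eta}$. Let $p_0$ be the least positive integer with

$$4d\mu\sum_{p\ge p_0}(2p+1)^{d-1}2^{-p}\le\eta/8, \tag{4}$$

and put $Q=4^{p_0}$. For each nonempty $T\subset\{1,\dots,d\}$ proceed as follows.

1. For a vector $\theta=(\theta_k)_{k\in T}$ of integer powers of 2, put $V_\theta=\max_{k\in T}\theta_kv_k$. Let $\Theta_T$ consist of those $\theta$ for which each equation $\theta_kv_k(\alpha)=V_\theta(\alpha)$, $k\in T$, has a solution in $[\alpha_M,\infty)$.

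2. For $\theta\in\Theta_T$ and $k\in T$, let $a=a_k(\theta)$ be the smallest such solution. Define $h=h_k(\theta)>a$ by $v_k(h)=v_k(a)/2$, and compute
$$y_k(\theta)=\|u_a-u_h\|/v_k(a).$$
Call $\theta$ *feasible* if $y_k(\theta)\le\mu\theta_k$ for all $k\in T$.

3. Put $D(\theta,\theta')=\max_{k\in T}|\log_2(\theta_k/\theta_k')|$. We say that $\theta'$ *undercuts* $\theta$ if $\theta'$ is feasible, $p=D(\theta,\theta')\ge p_0$, and $\theta_k'=2^{-p}\theta_k$ for some $k$.

4. Choose measurably a feasible vector $\hat\theta^T$ which is not undercut, for example the first in a fixed enumeration of $\Theta_T$. Put $W_T=2^{p_0}V_{\hat\theta^T}$. If there is no such vector, discard $T$.

**Theorem 1.** *Under (1), the following holds for every $u_*$ and all levels.*

1. *If $T_*=\emptyset$, then $\|u_{\alpha_M}-u_*\|\le(1+4\nu/\sqrt\eta)\,r$ with probability at least $1-\eta/4$.*
2. *Let $T_*\ne\emptyset$ and $\theta^*=(\sigma_k)_{k\in T_*}$. With probability at least $1-\eta/4$, the vector $\hat\theta^{T_*}$ exists and $D(\hat\theta^{T_*},\theta^*)<p_0$. For every $\theta$ with $D(\theta,\theta^*)<p_0$, the function $W=2^{p_0}V_\theta$ satisfies*
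$$V\le\max\{W,2r\},\qquad W\le QV\qquad\text{on }[\alpha_M,\infty). \tag{5}$$

*Proof.* If $T_*=\emptyset$, then $V(\alpha_M)\le2r$. Assertion 1 follows from $b(\alpha_M)\le r$, (3) and Lemma 2(1).

Let $T_*\ne\emptyset$. By the definition of $T_*$, we have $\theta^*\in\Theta_{T_*}$, and $V=V_{\theta^*}$ wherever $V\ge2r$. If $D(\theta,\theta^*)<p_0$, then $V_{\theta^*}\le W\le QV_{\theta^*}\le QV$. This gives (5).

*Feasibility of $\theta^*$.* Fix $k\in T_*$ and put $a=a_k(\theta^*)$, $h=h_k(\theta^*)$. The point $a$ does not exceed the parameter which witnesses $k\in T_*$. Hence $V(a)\ge2r$ and $V(a)=\sigma_kv_k(a)$. It follows that $V(h)\ge\sigma_kv_k(h)=V(a)/2\ge r$. Lemma 3 gives $b(h)\le r\le V(a)$, and (2) yields

$$y_k(\theta^*)\le\sigma_k\bigl(1+\|R_a\xi\|/V(a)\bigr).$$

By (3) and Lemma 2(1), the right side exceeds $\mu\sigma_k$ with probability at most $\eta/(8d)$. So $\theta^*$ is feasible with probability at least $1-\eta/8$.

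*Undercutting of $\theta^*$.* Fix $\theta\in\Theta_{T_*}$ and $k$ with $D(\theta,\theta^*)=p$ and $\theta_k=2^{-p}\sigma_k$. Put $a=a_k(\theta)$, $h=h_k(\theta)$. The difference $u_a-u_h$ is a fixed element plus the centered Gaussian element $(R_a-R_h)\xi$. By the left inequality in (1), the root mean square norm $s$ of the latter satisfies

$$s\ge\sigma_k\|(R_a-R_h)C_k^{1/2}\|_{HS}\ge\sigma_k\bigl(v_k(a)-v_k(h)\bigr)=\sigma_kv_k(a)/2 .$$

Feasibility of $\theta$ thus implies $\|u_a-u_h\|\le2\mu2^{-p}s$. By Lemma 2(3) this has probability at most $4\mu2^{-p}$, whatever the solution contributes to the difference. For given $p$ there are at most $d(2p+1)^{d-1}$ pairs $(\theta,k)$. By (4), $\theta^*$ is undercut with probability at most $\eta/8$.

Outside these two events, $\theta^*$ is an allowed choice in step 4, so $\hat\theta^{T_*}$ exists. Of two feasible vectors at distance at least $p_0$, one undercuts the other. Hence $D(\hat\theta^{T_*},\theta^*)<p_0$. $\square$

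## 5 Choice of the candidates for the regularization parameter

We construct a list of length at most $K$ with a factor $\rho\ge1$ in two cases.

**General case.** Here $K=2^d$ and $\rho=\sqrt{1+\ln N}$.

**Commuting case.** Here $A$ is a matrix, $\alpha_M=0$, and every $C_k$ commutes with $AA^*$. Let $\lambda_1,\dots,\lambda_n$ be the positive eigenvalues of $AA^*$. For each $k$ choose corresponding orthonormal eigenvectors $\varphi_{ki}$ with $C_k\varphi_{ki}=c_{ki}\varphi_{ki}$. Then

$$v_k(\alpha)^2=\sum_i\frac{c_{ki}\lambda_i}{(\alpha+\lambda_i)^2}.$$

Indices with $c_{ki}=0$ are omitted from now on. For $\rho\ge1$ put

$$t_{ki}(\rho)=\frac{\rho^2\lambda_i\,v_k(\lambda_i/\rho)^2}{c_{ki}}\ \ge\ \frac{\rho^2}4 . \tag{6}$$

The inequality comes from the $i$-th term of the sum. The functions $t_{ki}$ are continuous and increasing. For an integer $K\ge1$ define

$$\Gamma_K=\min\Bigl\{\rho\ge1:\ \max_k\sum_i\exp\bigl(-t_{ki}(\rho)\bigr)\le K\Bigr\}. \tag{7}$$

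In this case we take any $K\ge2^d$ and $\rho=\Gamma_K$.

In both cases put

$$K_1=\lfloor K2^{-d}\rfloor,\qquad\varepsilon=\frac\eta{6(2p_0)^d},\qquad\chi=1+4\ln\frac{20\,d\,2^d}\varepsilon,\qquad\tau=1+2\nu\bigl(1+\sqrt{2\chi}\bigr).$$

For a function $W=2^{p_0}V_\theta$ we form a list $\mathcal L(W)$ in four steps.

1. For $j\ge0$ put $w_j=2^{-j}W(\alpha_M)$, define $\beta_j$ by $W(\beta_j)=w_j$, and put $\alpha_j=\rho\beta_j$.
2. Call $j$ an *alarm* if $\|u_{\alpha_j}-u_{\alpha_{j+1}}\|>\tau\rho w_j$.
3. Put two indices in the same *cell* if their products $\beta_jw_j$ lie in the same interval $[2^l,2^{l+1})$. If $\beta_0=0$, the index 0 forms its own cell. Call the first alarm in a cell *leading*.
4. Let $\mathcal L(W)$ consist of the $\alpha_j$ for the first $K_1$ leading alarms. If there are fewer than $K_1$ leading alarms, take all of them and add $\infty$.

Since $\beta W(\beta)$ is nondecreasing, the cells are intervals of integers. They are a form of the usual discretization of quasi-concave functions [7]. They prevent one large noise coefficient next to a spectral gap from filling the list, and they play no role in the rule when $K_1=1$.

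The final list is

$$\mathcal L=\{\alpha_M\}\cup\bigcup_T\mathcal L(W_T),$$

where $T$ runs over the nonempty sets not discarded in Section 4. It has at most $1+(2^d-1)K_1\le K$ elements and is computed without the levels.

**Lemma 4.** *Let $\sigma\ne0$ and let a nonrandom $W=2^{p_0}V_\theta$ satisfy (5). In both cases, with probability at least $1-3\varepsilon$,*

$$\min_{\alpha\in\mathcal L(W)}\|u_\alpha-u_*\|\le c_1\rho r,\qquad c_1=1+2\nu Q\varepsilon^{-1/2}+4\tau Q .$$

*Proof.* Let $j_*$ be the first index with $w_j<2Qr$, and $j_*=\infty$ if $r=0$. Call the indices $j<j_*$ *early*. For early $j$, (5) gives

$$V(\beta_j)\le w_j,\qquad V(\beta_{j+1})\ge w_{j+1}/Q\ge r. \tag{8}$$

By Lemmas 1 and 3 it follows that $b(\alpha_j)\le\rho r$ for all finite $j\le j_*$. Since $r\le w_j$ for early $j$, (2) shows that an early alarm at $j$ implies

$$\|R_{\alpha_j}\xi\|>(\tau-1)\rho w_j. \tag{9}$$

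We claim that each of the following statements fails with probability at most $\varepsilon$:

- (a) fewer than $K_1$ cells contain an early alarm;
- (b) if $0<j_*<\infty$, the cell of $j_*-1$ contains no early alarm;
- (c) if $j_*<\infty$, then $\|R_{\alpha_{j_*}}\xi\|\le2\nu Qr\varepsilon^{-1/2}$.

For (c), note that $V(\alpha_{j_*})\le\max\{w_{j_*},2r\}\le2Qr$, and use (3) and Lemma 2(1).

*Statements (a), (b) in the general case.* Let $P_l$ be the spectral projections of $\alpha_MI+A^*A$ on $\mathcal N(A)^\perp$ for the $N$ occupied dyadic intervals. Put $Z_l=P_lA^*\xi$ and $z=\rho(1+\sqrt{2\chi})$. Since $\ln(N/\varepsilon)\le\rho^2\chi$, Lemma 2(2) shows that, with probability at least $1-\varepsilon$, we have $\|Z_l\|^2\le z^2\mathsf E\|Z_l\|^2$ for all $l$.

On the $l$-th part of the spectrum, $\alpha+\lambda$ lies between $g_l=\alpha-\alpha_M+2^l$ and $2g_l$. So on this event, for all $\alpha\ge\alpha_M$,

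$$\|R_\alpha\xi\|^2\le\sum_lg_l^{-2}\|Z_l\|^2\le4z^2\,\mathsf E\|R_\alpha\xi\|^2\le(\tau-1)^2\rho^2V(\alpha)^2 .$$

By (8) and (9) there is then no early alarm at all.

*Statements (a), (b) in the commuting case.* Assume first that $j_*<\infty$. Let $J$ consist of the last early index of each cell that has one. If $j'\le j$ lie in one cell, then $\beta_{j'}w_{j'}\ge\beta_jw_j/2$, and Lemma 1 gives

$$\|R_{\alpha_{j'}}\xi\|/w_{j'}\le2\|R_{\alpha_j}\xi\|/w_j .$$

By (9), an early alarm in the cell of $j\in J$ therefore implies the event

$$B_j=\bigl\{\|R_{\alpha_j}\xi\|>\nu(1+\sqrt{2\chi})\rho w_j\bigr\}.$$

For $Z=R_{\alpha_j}\xi$, relations (1), (3) and (8) give

$$s\le\nu w_j,\qquad\omega^2\le\nu^2\max_{k,i}\frac{\sigma_k^2c_{ki}\lambda_i}{(\alpha_j+\lambda_i)^2}.$$

Write $t_{ki}=t_{ki}(\rho)$ and consider only $k$ with $\sigma_k>0$. Lemma 2(2) yields

$$\mathsf P(B_j)\le\max_{k,i}\exp(-\chi t_{ki}x_{kij}^2),\qquad x_{kij}=\frac{w_j+\rho\beta_jw_j/\lambda_i}{\sigma_kv_k(\lambda_i/\rho)}. \tag{10}$$

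Here $x_{kij}\ge1$. Indeed, $w_j\ge\sigma_kv_k(\beta_j)$ by (8). By Lemma 1, the first term of the numerator is then at least the denominator if $\beta_j\le\lambda_i/\rho$, and the second term is so otherwise. In particular $\mathsf P(B_j)\le\exp(-\chi/4)\le\varepsilon$ by (6). This proves (b).

Fix $k,i$ and $x>0$. If the numerator in (10) lies in $[x,2x)$, one of its two terms lies in $[x/2,2x)$. For the first term this happens for at most two indices $j$. For the second it happens for at most three indices in $J$, because they belong to different cells. So for each integer $m\ge0$, at most five $j\in J$ have $x_{kij}\in[2^m,2^{m+1})$. Using $t_{ki}\ge1/4$, $\chi\ge4$ and (7), we get

$$\begin{aligned}\sum_{j\in J}\mathsf P(B_j)&\le5\sum_{k,i}\sum_{m\ge0}\exp(-4^m\chi t_{ki})\le10\sum_{k,i}\exp(-\chi t_{ki})\\&\le10\exp\bigl(-(\chi-1)/4\bigr)\,dK=\varepsilon K2^{-d-1}\le\varepsilon K_1 .\end{aligned}$$

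Markov's inequality gives (a). If $j_*=\infty$, apply this argument to the indices below a finite bound and let the bound tend to infinity.

*The error estimate.* Suppose that (a)–(c) hold. If $r=0$, then $u_*=0$ and all alarms are early. By (a), $\infty\in\mathcal L(W)$, and its error is zero.

Let $r>0$, and let $\hat\jmath$ be the first alarm with $\hat\jmath\ge j_*$. A preceding alarm in its cell would be early, and the cell would then contain $j_*-1$. This contradicts (b), so $\hat\jmath$ is leading. By (a), $\hat\alpha=\alpha_{\hat\jmath}$ belongs to $\mathcal L(W)$. If there is no such alarm, put $\hat\jmath=\hat\alpha=\infty$; again $\hat\alpha\in\mathcal L(W)$ by (a).

No index in $[j_*,\hat\jmath)$ is an alarm, and $u_{\alpha_j}\to0$ as $j\to\infty$. In either situation, therefore,

$$\|u_{\hat\alpha}-u_*\|\le b(\alpha_{j_*})+\|R_{\alpha_{j_*}}\xi\|+\sum_{j\ge j_*}\tau\rho w_j\le\rho r+2\nu Qr\varepsilon^{-1/2}+4\tau\rho Qr.\qquad\square$$

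**Theorem 2.** *Let the noise be centered Gaussian and satisfy (1). The constant $c_*=8c_1/\eta$ depends only on $d,\kappa,\eta$. For every $u_*$ and all levels, each of the following estimates holds with probability at least $1-\eta$.*

1. *In the general case, $|\mathcal L|\le2^d$ and*
$$\min_{\alpha\in\mathcal L}\|u_\alpha-u_*\|\le c_*\sqrt{1+\ln N}\;e_* .$$
2. *In the commuting case, for any given $K\ge2^d$, we have $|\mathcal L|\le K$ and*
$$\min_{\alpha\in\mathcal L}\|u_\alpha-u_*\|\le c_*\Gamma_K\,e_* .$$

*If $T_*\neq\emptyset$, these estimates hold already for the sublist $\mathcal L(W_{T_*})$. If $T_*=\emptyset$, then $\|u_{\alpha_M}-u_*\|\le c_*e_*$ with probability at least $1-\eta$.*

*Proof.* By Lemma 3, $r\le8e_*/\eta$ with probability at least $1-\eta/4$. If $T_*=\emptyset$, combine this with Theorem 1(1) and $1+4\nu/\sqrt\eta\le c_1$.

Let $T_*\ne\emptyset$. At most $(2p_0)^d$ vectors $\theta$ satisfy $D(\theta,\theta^*)<p_0$. The conclusion of Lemma 4 holds for all of them simultaneously with probability at least $1-3\varepsilon(2p_0)^d=1-\eta/2$. By Theorem 1(2), $\hat\theta^{T_*}$ is one of them with probability at least $1-\eta/4$. The three failure probabilities add up to at most $\eta$. $\square$

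**Remark 1.** For $d=1$ and $K=2$ the rule is short. Define $\beta_j$ by $v_1(\beta_j)=2^{-j}v_1(\alpha_M)$. Let $\hat\theta$ be the least power of 2 with

$$\mu\hat\theta\,v_1(\alpha_M)\ge\|u_{\beta_0}-u_{\beta_1}\| .$$

Take $\hat\alpha=\rho\beta_j$ for the first $j$ with

$$\|u_{\rho\beta_j}-u_{\rho\beta_{j+1}}\|>\tau\rho\,2^{p_0-j}\,\hat\theta\,v_1(\alpha_M),$$

and $\hat\alpha=\infty$ if there is none. The list is $\{\alpha_M,\hat\alpha\}$.

The condition $T_*\ne\emptyset$ now means $\sigma_1>0$ and $\sigma_1v_1(\alpha_M)\ge2r$. It says that the problem needs regularization. Under this condition alone, the single heuristic parameter $\hat\alpha$ satisfies the estimates of Theorem 2. This is a rigorous counterpart of the alternative used in [18, Section 5].

## 6 Minimal length of the list and the best possible factor

In this section $A$ is a matrix and $\alpha_M=0$. A *$K$-list rule* is any measurable map which assigns to $f$ a list $U(f)$ of $K$ vectors of $H$. They need not be Tikhonov approximations.

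**Theorem 3.**

1. *Let $K<2^d$, $\rho\ge1$ and $\delta>0$. There are diagonal matrices $A,C_1,\dots,C_d$ of order $2^d$ with the following property. For every $K$-list rule there exist $u_*$ and $\Sigma$ satisfying (1) such that*
$$\mathsf P\Bigl(\min_{u\in U(f)}\|u-u_*\|>\rho e_*\Bigr)\ge\gamma\,(1-K2^{-d})-\delta .$$
*Here $\gamma=1$ if $\kappa^2\ge d$, and $\gamma=d^{-2^{d-1}}$ otherwise.*
2. *Let $A$ be any invertible matrix and let the noise be white of unknown level. For every 1-list rule there are $u_*$ and a level for which this probability is at least $1/2$ for all $\rho$.*

*Proof.* Let $n=2^d$, and let $S_1,\dots,S_n$ be all subsets of $\{1,\dots,d\}$ in order of nonincreasing size. The numbers $m_{ij}=|S_i\setminus S_j|\le d$ satisfy $m_{jj}=0$, and $m_{ij}\ge1$ for $i<j$. For a large $L$ put $A=\operatorname{diag}(L,L^2,\dots,L^n)$. Let $C_k$ be the projection onto the coordinates $i$ with $k\in S_i$.

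We define $n$ hypotheses. Under hypothesis $j$, let $\sigma_k=0$ for $k\in S_j$ and $\sigma_k=1$ otherwise. Then $\sum_k\sigma_k^2C_k$ has diagonal entries $m_{ij}$. Let $\Sigma$ be diagonal with entries $\bar m_{ij}$, chosen as follows:

- if $\kappa^2<d$, then $\bar m_{ij}=m_{ij}$;
- if $\kappa^2\ge d$, then $\bar m_{ij}=d$ when $m_{ij}>0$, and $\bar m_{ij}=0$ otherwise.

In both cases (1) holds. Draw $f_*$ independently of $\xi$, with independent coordinates that are zero for $i<j$ and centered Gaussian of variance $d-\bar m_{ij}$ for $i\ge j$. Put $u_*=A^{-1}f_*$.

The laws of $f_*$ and $\xi$ do not depend on $L$. Under the law $\mathsf P_j$ of $f$, the coordinates are independent and centered Gaussian with variances in $[1,d]$. If $\kappa^2\ge d$, all variances equal $d$, so all $\mathsf P_j$ equal one measure $\mathsf P_0$. Otherwise let $\mathsf P_0$ be the standard Gaussian measure; comparison of densities gives $\mathsf P_j\ge d^{-n/2}\mathsf P_0$. In both cases $\mathsf P_j\ge\gamma\mathsf P_0$.

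Under hypothesis $j$ take $\alpha=L^{2j-1/2}$. Then $b(\alpha)\le L^{-1/2}\|u_*\|$. Moreover $\xi_j=0$, and $L^i/(\alpha+L^{2i})\le L^{-j-1/2}$ for $i\ne j$. Consequently

$$|f_{*,j}|\le L^j\|u_*\|\le\|f_*\|,\qquad L^je_*\le L^{-1/2}(\|f_*\|+\|\xi\|).$$

The coordinate $f_{*,j}$ has variance $d$. Hence we can choose $L$, depending only on $d,\rho,\delta$, so that under each hypothesis $j$, with probability at least $1-\delta/2$, every $u$ with $\|u-u_*\|\le\rho e_*$ lies in the shell

$$G_j=\{u:\ L^{-j-1/2}<\|u\|<L^{-j+1/2}\}.$$

The shells are disjoint, so $U(f)$ meets at most $K$ of them. For some $j$ the list therefore misses $G_j$ with $\mathsf P_0$-probability at least $1-K/n$. Under this hypothesis the rule fails with probability at least $\gamma(1-K/n)-\delta/2$, on average over $u_*$. Fubini's theorem provides a fixed $u_*$ as required.

For assertion 2 compare two hypotheses. In the first, $u_*=0$ and the level is 1. In the second, the level is 0 and $Au_*$ is standard Gaussian. In both, $f$ is standard Gaussian and $e_*=0$. The rule must return $0$ in the first case and $A^{-1}f$ in the second, and these events are almost surely disjoint. So it fails with probability at least $1/2$ under one of the hypotheses. $\square$

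The matrices in assertion 1 have $N\le2^d$. On them, $2^d$ candidates give a factor depending only on $d,\kappa,\eta$. With one candidate less and $\eta<\gamma2^{-d}$, the factor is unbounded. Thus the length $2^d$ in Theorem 2 is exact.

**Remark 2.** For $\kappa^2\ge d$, even success probability $1/2$ requires at least $2^{d-1}$ candidates. For $\kappa^2<d$ we have shown that $2^d$ candidates are necessary only when $\eta$ is small in terms of $d$. We do not determine the minimal length in that case for fixed $\eta$ and growing $d$.

The next proof uses a change of measure as in [6].

**Theorem 4.** *Let every $C_k$ commute with $AA^*$ and let $K\ge1$. There is an index $k$ such that, for noise with the known covariance $\Sigma=C_k$, every $K$-list rule has a solution $u_*$ with*

$$\mathsf P\Bigl(\min_{u\in U(f)}\|u-u_*\|>\tfrac18\Gamma_K\,e_*\Bigr)\ge\frac12 .$$

*Proof.* Put $\rho=\Gamma_K$, choose $k$ attaining the maximum in (7), and omit this index. The vectors $x_i=\lambda_i^{-1/2}A^*\varphi_i$ are orthonormal. Let $\mathsf P_u$ be the law of $f$ for the solution $u$. The density of $\mathsf P_{ax_i}$ with respect to $\mathsf P_0$ has second moment $\exp(\lambda_ia^2/c_{ki})$. So for every event $E$ the Cauchy–Schwarz inequality gives

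$$\mathsf P_{ax_i}(E)^2\le\exp(\lambda_ia^2/c_{ki})\,\mathsf P_0(E). \tag{11}$$

Suppose $\rho\ge8$. By continuity, $\sum_i\exp(-t_i)=K$, where $t_i=t_{ki}(\rho)$. Put $a_i=\rho v(\lambda_i/\rho)/\sqrt2$, so that $\lambda_ia_i^2/c_{ki}=t_i/2$.

By orthogonality, the balls with centers $a_ix_i$ and radii $a_i/2$ are disjoint. Let $E_i$ be the event that $U(f)$ meets the $i$-th ball. Then $\sum_i\mathsf P_0(E_i)\le K$, so $\mathsf P_0(E_i)\le\exp(-t_i)$ for some $i$. Take $u_*=a_ix_i$. By (11) and (6),

$$\mathsf P_{u_*}(E_i)\le\exp(-t_i/4)\le\exp(-4).$$

By Lemma 2(1), with probability at least $3/4$,

$$e_*\le e_1(\lambda_i/\rho)\le\frac{a_i}{1+\rho}+2v(\lambda_i/\rho)\le\frac{(1+2\sqrt2)a_i}\rho<\frac{4a_i}\rho .$$

Hence, with probability at least $3/4-\exp(-4)>1/2$, every candidate has error at least $a_i/2>\rho e_*/8$.

Now suppose $q=\rho/8<1$. Fix $i$ with $c_{ki}>0$ and put $s_j=((1-q)/3)^j$. The closed balls with centers $s_jx_i$ and radii $qs_j$ are disjoint. The $\mathsf P_0$-probabilities that the list meets them sum to at most $K$, and so tend to zero. By (11), for large $j$ and $u_*=s_jx_i$ the list misses the $j$-th ball with probability at least $1/2$. Since $e_*\le\|u_*\|=s_j$, the assertion follows. $\square$

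Theorems 2 and 4 show that, in the commuting case with $K\ge2^d$ and $\eta<1/2$, the best factor has order $\Gamma_K$ whether or not the levels are known. Since $\Gamma_K\le\Gamma_1$, our list also matches, up to a constant, the best guarantee of any single estimator that knows the covariance.

Table 1 gives three examples. The implied constants do not depend on $n$ and $K$.

**Table 1.** Order of the best factor for white noise, $n\ge2$ eigenvalues and $K\ge2$ candidates

| Eigenvalues of $A^*A$ | Order of $\Gamma_K$ |
|---|---|
| $\lambda_i\asymp i^{-a}$, $a>0$ | $1$ |
| $\lambda_i=q^i$, $0<q<1$ | $(\ln(2+n/K))^{1/3}$ |
| $\lambda_i=n^{-2i}$ | $(\ln(2+n/K))^{1/2}$ |

To verify the table, insert into (7) the following estimates of

$$t_i(\rho)=\rho^2\sum_l\frac{\lambda_i\lambda_l}{(\lambda_i/\rho+\lambda_l)^2}.$$

1. In the first row, the terms with $i/2\le l\le i$ give $t_i\ge\mathrm{const}\cdot\rho^2i$.
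2. In the second row, summation of two geometric series gives $t_i\le2\rho^3/(1-q)$. If $\lambda_i/\rho\ge\lambda_n$, some $\lambda_l$ lies in $[q\lambda_i/\rho,\lambda_i/\rho]$, so $t_i\ge q\rho^3/4$. For the other indices, the term $l=n$ gives $t_i\ge\rho^2q^{i-n}/4$. Their total contribution to (7) is below $1/2$ once $\rho$ exceeds a constant depending on $q$.
3. In the third row, for $\rho\le n$ we have $\rho^2/4\le t_i\le\rho^2\bigl(1+(1+\rho^2)/(n^2-1)\bigr)\le3\rho^2$.

In the third row $N=n$, so the order $\sqrt{1+\ln N}$ in Theorem 2(1) cannot be improved.

To conclude, in the Gaussian model (1) the $d$ unknown levels can be replaced by a choice among $2^d$ candidates, and in general by no fewer. For white noise the only decision left is whether the problem needs regularization. For matrices with polynomially decaying singular values, one of the two candidates is then, with prescribed probability, pseudooptimal with a constant independent of the dimension, the solution and the noise level.
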